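\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Approximating the covariance ellipsoid from barely enough points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor and for every $N\geq d$, the distortion with which the covariance ellipsoid ${\cal B}=\{v\in\R^d:\E\inr{X,v}^2\leq1\}$ can be recovered from $N$ independent copies of $X$. The answer is
$$
\sqrt{\frac{N}{N-d+1}}.
$$
In particular, exactly $d$ points yield a $C\sqrt d$-approximation. Even for a gaussian vector, the empirical ellipsoid and every other linearly equivariant procedure do no better than the square of the optimal distortion.

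The random vector may be heavy-tailed and its coordinates may be dependent. We assume only an $L_q-L_2$ norm equivalence and a small-ball estimate for marginals of dimensions $1$ and $r$, where $1/q+1/r<1/2$. The result is false when $1/q+1/r>1/2$.

The proof is based on a distribution-free inequality for minimum-norm interpolation, and on the fact that radial isotropy survives when one passes to the kernel of a sample.
\end{abstract}

\section{Introduction}

A basic question in high-dimensional statistics is how much a sample reveals about the covariance of the distribution from which it was drawn. Let $X$ be a centred random vector in $\R^d$ whose covariance $T=\E(X\otimes X)$ is invertible. Put $\|v\|_{L_2}=(\E\inr{X,v}^2)^{1/2}$ and let ${\cal B}$ be the unit ball of this norm. A \emph{procedure} receives independent copies $X_1,...,X_N$ of $X$ and returns a subset of $\R^d$. Nothing is known about $T$ in advance and, following Mendelson \cite{Men}, the output is not required to be an ellipsoid.

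\begin{Definition}\label{def:approx}
A set ${\cal K}$ approximates ${\cal B}$ with distortion $D$ if ${\cal K}\subset{\cal B}\subset D{\cal K}$.
\end{Definition}

Up to scaling, this is the $\eta$-approximation of \cite{Men}, with $D=(1+\eta)/(1-\eta)$. The aim set there is to find the tradeoff between the sample size and the quality of the approximation, assuming as little as possible about $X$.

When $N$ is a large multiple of $d$, that tradeoff is well understood. The empirical ellipsoid $\hat{\cal B}=\{v:N^{-1}\sum_{i}\inr{X_i,v}^2\leq1\}$ was analysed in \cite{ALPT,SV,Tikh}. In \cite{Men} it was replaced by unions of intersections of slabs or of ellipsoids, which remain accurate for heavy-tailed vectors. After further progress in \cite{MZ}, the optimal estimate $D\leq1+C\sqrt{d/N}$ under an $L_4-L_2$ norm equivalence was obtained in \cite{AZ,OR}. None of these bounds gives a finite distortion unless $N\geq Cd$ for a suitable constant $C$.

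Here we deal with every sample that is large enough to span $\R^d$. Throughout,
$$
\nu=N-d+1\geq1 .
$$
What is known when $\nu$ is small concerns $\hat{\cal B}$. An $N\times d$ matrix with iid normalized subgaussian entries has extreme singular values of order $\sqrt N$ and $\nu/\sqrt N$ \cite{RV09,Wei}, and so the distortion of the best multiple of $\hat{\cal B}$ is of order $N/\nu$. For its limit when $d/N$ converges see \cite{BY}, and \cite{CT} for vectors with dependent coordinates. The same loss was studied in \cite{DG} when $T$ is a finite rank perturbation of the identity. For a general $T$ it is tempting to believe that $N/\nu$ is the truth in the gaussian case, and that heavy tails can only make matters worse.

We show that the truth is $\sqrt{N/\nu}$, and that it can be attained under weak assumptions. Denote the Euclidean norm by $|\cdot|$ and the orthogonal projection onto a subspace $F$ by $\Pi_F$.

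\begin{Assumption}\label{ass}
There are $q>2$, an integer $r\geq1$ and $L\geq1$ for which $Y=T^{-1/2}X$ satisfies:
\begin{description}
\item{$(1)$} $\|\inr{Y,v}\|_{L_q}\leq L|v|$ for every $v\in\R^d$;
\item{$(2)$} $Pr(|\Pi_FY|\leq t)\leq(Lt)^{\dim F}$ for every $t>0$ and every subspace $F$ of dimension $1$ or $r$.
\end{description}
\end{Assumption}

Condition $(2)$ holds if the marginals in question have bounded densities. Assumption \ref{ass} is satisfied for every fixed $r$, with a constant $L$ that does not depend on $d$, by:
\begin{description}
\item{$\bullet$} all log-concave vectors (see \cite{BGVV});
\item{$\bullet$} invertible linear images of vectors whose coordinates are independent, normalized, bounded in $L_q$ and have bounded densities (by Rosenthal's inequality and \cite{RV15});
\item{$\bullet$} the sum of any vector satisfying $(1)$ and an independent gaussian vector whose covariance is a fixed multiple of the covariance of the first.
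\end{description}
In the last example $|Y|$ need not concentrate, and the Marchenko--Pastur law may fail.

\vskip0.3cm
Let us describe the approximating set. It depends on a single integer parameter $\Lambda$. For $\nu\leq h\leq N$ set
$$
E_h={\rm span}(e_1,...,e_{N-h+1}),
$$
and set $E_h=\{0\}$ for $h>N$. Thus $E_\nu=\R^d$. Call $J\subset\{1,...,N\}$ \emph{$h$-light} if
$$
|J|\leq\frac h2\qquad{\rm and}\qquad\sum_{i\in J}\log\Big(1+\frac ih\Big)\leq\Lambda h .
$$
Let ${\cal K}_h$ consist of all $w\in E_h$ that satisfy
\begin{equation}\label{eq:Kh}
|\inr{X_i,w}|\leq1\ \ {\rm if}\ i\leq2\Lambda h,\qquad\quad\inr{X_i,w}=0\ \ {\rm if}\ i>2\Lambda h,
\end{equation}
for every $i\leq N$ outside some $h$-light set, which may depend on $w$. Like the sets in \cite{Men}, ${\cal K}_h$ is a union of intersections of slabs, though now some of the slabs have zero width. Finally, put
$$
{\cal K}={\rm conv}\bigcup_{h\in{\cal H}}{\cal K}_h,\qquad{\rm where}\quad{\cal H}=\{\nu,2\nu,4\nu,...\}\cap[1,N].
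$$

\begin{Theorem}\label{thm:main}
Let $1/q+1/r<1/2$, $L\geq1$ and $0<\delta<1$. There are $\Lambda$, $c$ and $C$, depending only on $q,r,L$ and $\delta$, with the following property. If $X$ satisfies Assumption \ref{ass} and $N\geq d$, then with probability at least $1-\delta^{\,N-d+1}$,
$$
c\sqrt{\frac{N-d+1}{N}}\;{\cal B}\subset{\cal K}\subset C{\cal B}.
$$
\end{Theorem}

Hence a fixed multiple of ${\cal K}$ has distortion of order $\sqrt{N/\nu}$. The next result shows that this order is optimal, that the threshold $1/2$ cannot be raised, and that the arbitrary-looking choice of the subspaces $E_h$ has a purpose. A procedure is called \emph{equivariant} if replacing each $X_i$ by $AX_i$, for an invertible $A$, replaces its output ${\cal K}$ by $(A^*)^{-1}{\cal K}$. The empirical ellipsoid and the approximating sets constructed in \cite{Men} are equivariant.

\begin{Theorem}\label{thm:lower}
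There is an absolute constant $c>0$ such that the following statements hold for all $N\geq d\geq2$ and every procedure.
\begin{description}
\item{$(1)$} For some centred gaussian vector, the procedure attains distortion $c\sqrt{N/\nu}$ with probability at most $1/10$.
\item{$(2)$} Let $q>2$ and $r\geq1$. For some $X$ satisfying Assumption \ref{ass} with $L=L(q,r)$, the procedure attains distortion $c(N/\nu)^{1/q+1/r}$ with probability at most $1/10$.
\item{$(3)$} If the procedure is equivariant and attains distortion $D$ for the standard gaussian vector with probability at least $3/4$, then $D\geq cN/\nu$.
\end{description}
\end{Theorem}

By $(2)$, a small-ball estimate for one-dimensional marginals is not enough in Theorem \ref{thm:main}. This is in contrast with the range $N\geq Cd$, where it suffices for constant distortion \cite{Men}.

The idea of giving up equivariance in favour of an ordering of the coordinates is due to James and Stein \cite{JS}, who used it to improve on the gaussian sample covariance under the entropy loss. We are not aware of an earlier procedure that attains distortion $o(d)$ from $d$ points, even for gaussian data.

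\begin{Remark}
Theorem \ref{thm:main} contains an estimate for linear regression. Write $X=(W,\xi)\in\R^{d-1}\times\R$, and let $\hat\beta$ minimize the norm of $(-\beta,1)$ with respect to the unit ball ${\cal K}$. Then, with probability at least $1-\delta^\nu$,
$$
\E_X\big(\xi-\langle\hat\beta,W\rangle\big)^2\leq C'\frac{N}{N-d+1}\min_\beta\E\big(\xi-\inr{\beta,W}\big)^2 .
$$
This is the order of the minimax risk in the linear model with gaussian design and independent gaussian noise (see \cite{Mou}). Here no model is assumed, and the bound is valid for every $N\geq d$.
\end{Remark}

\begin{Remark}
We leave open the borderline case $1/q+1/r=1/2$. Also, Theorem \ref{thm:main} concerns the information contained in the sample; we do not claim that ${\cal K}$ can be computed in polynomial time.
\end{Remark}

Section \ref{sec:method} explains the method, and both theorems are proved in Section \ref{sec:proofs}.

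\section{The interpolation method}\label{sec:method}

The small-ball argument of \cite{Men} identifies the $L_2$ norm on a subspace when the subspace is independent of the sample and its dimension is a fraction of the sample size. For $N$ close to $d$ it cannot be applied to $\R^d$. Instead, we apply it to many small subspaces and show that together they span $\R^d$ in a quantitative sense.

\begin{description}
\item{$(a)$} \emph{Part of the sample selects a subspace and the rest tests it.} The equations in \eqref{eq:Kh} define a subspace of $E_h$ whose dimension is of order $h$. It is independent of the first $2\Lambda h$ points, and their number exceeds its dimension by about $h$. That surplus ensures that ${\cal K}_h\subset C{\cal B}$.

\item{$(b)$} \emph{Every vector is a sum of vectors that pass these tests.} Given $v$, look for an \emph{interpolant} $w_h\in v+E_h$ that is annihilated by the points $X_i$, $i>\Lambda h$. The difference $w_{2h}-w_h$ belongs to $E_h$ and satisfies the equations in \eqref{eq:Kh}, and these differences telescope. If $\|w_h\|_{L_2}\leq C\sqrt{N/h}\,\|v\|_{L_2}$, their lengths are dominated by a geometric series whose sum is of order $\sqrt{N/\nu}\,\|v\|_{L_2}$.

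\item{$(c)$} \emph{Interpolants are built one point at a time.} When $m$ degrees of freedom remain, imposing another equation multiplies the squared length by $1+Z/m$ for a certain random variable $Z$. As $m$ decreases from $N$ to $h$, the total factor is about $(N/h)^{\E Z}$.
\end{description}

The last formula shows where the difficulty lies. The assumptions readily imply that $\E Z$ is bounded, but that bound appears in the exponent. One needs $\E Z$ to be $1$ up to a summable error, for a distribution about which only isomorphic information is available.

\begin{description}
\item{$(d)$} \emph{Measure lengths in a better norm.} In the norm for which the direction of $X$ is isotropic, introduced by Tyler \cite{Tyl}, $\E Z$ is exactly $1$ at the first step. The main point of the proof is that this remains almost true in the random subspaces generated by the sample. We derive it from a negative correlation property of inverse Gram matrices (Lemma \ref{lem:interp}). The norm is used only in the analysis.

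\item{$(e)$} \emph{Skip the points that are too expensive.} The bound on $w_h$ has to hold with probability $1-\exp(-Ch)$, which heavy tails do not allow. We therefore ignore a point whenever its value of $Z$ is too large. The ignored points form a light set, and there are few enough light sets for $(a)$ to remain valid.
\end{description}

\section{Proofs}\label{sec:proofs}

Apply $T^{-1/2}$ to the sample and $T^{1/2}$ to the test vectors. We may thus assume until Section \ref{sec:lower} that $X$ is isotropic, that ${\cal B}$ is the Euclidean unit ball, and that $(E_h)$ is a fixed decreasing family of subspaces with $\dim E_h=\max\{N-h+1,0\}$. Unless stated otherwise, constants depend only on $q,r$ and $L$, and the values of $c$ and $C$ may vary.

By Assumption \ref{ass}, $X$ gives no mass to any proper subspace. Hence, almost surely, each sample point lowers by one the dimension of a nonzero subspace that is independent of it. We use this fact without further mention. The condition on $q$ and $r$ enters only through the following observation.

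\begin{Lemma}\label{lem:ratio}
There are $1<s\leq2$ and $C$ such that for every unit vector $w$ and every subspace $F$ of dimension $m\geq r$,
$$
\E\frac{m}{|\Pi_FX|^2}\leq C\qquad{\rm and}\qquad\E\bigg(\frac{m\inr{X,w}^2}{|\Pi_FX|^2}\bigg)^s\leq C .
$$
\end{Lemma}

\begin{proof}
Choose $2<\alpha<r$ and $1<s\leq2$ for which $1/q+1/\alpha\leq1/(2s)$. If $\dim F'=r$ then $\E|\Pi_{F'}X|^{-\alpha}\leq C$. Now $|\Pi_FX|^2/m$ is the average of $|\Pi_{F'}X|^2/r$ over the subspaces $F'$ spanned by $r$ elements of an orthonormal basis of $F$. By convexity, $\E(|\Pi_FX|^2/m)^{-\alpha/2}\leq C$. Both claims follow from H\"older's inequality.
\end{proof}

From here on $s$ is fixed and $\sigma=1-1/s\in(0,1/2]$.

\subsection{Minimum-norm interpolation}

The next lemma requires no moment or small-ball assumption. Its two sides are equal if the labels $\xi_i$ are multiplied by independent random signs. In other words, no labelling rule is harder to interpolate than pure noise.

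\begin{Lemma}\label{lem:interp}
Let $(U_i,\xi_i)_{i=1}^n$ be iid in $\R^k\times\R$, and assume that $U_1,...,U_n$ are almost surely linearly independent. Let $u$ be the shortest vector satisfying $\inr{U_i,u}=\xi_i$ for every $i$. Then
$$
\E|u|^2\leq n\,\E\frac{\xi_1^2}{{\rm dist}^2\big(U_1,{\rm span}(U_2,...,U_n)\big)} .
$$
\end{Lemma}

\begin{proof}
Assume that the right-hand side is finite. If $Q$ is the inverse of the Gram matrix $(\inr{U_i,U_j})$, then $|u|^2=\sum_{i,j}Q_{ij}\xi_i\xi_j$. Since $1/Q_{11}$ is the squared distance in the statement, the diagonal terms contribute exactly the right-hand side. The other terms are integrable because $Q_{ij}^2\leq Q_{ii}Q_{jj}$. It remains to show that $\E Q_{12}\xi_1\xi_2\leq0$.

Condition on $U_3,...,U_n$, and let $y_1,y_2$ be the projections of $U_1,U_2$ onto the orthogonal complement of those vectors. The pairs $(y_1,\xi_1)$ and $(y_2,\xi_2)$ are conditionally iid. The upper left $2\times2$ block of $Q$ is the inverse of the Gram matrix of $y_1,y_2$. Thus, setting $\rho=\inr{y_1,y_2}/(|y_1||y_2|)$,
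$$
-Q_{12}\xi_1\xi_2=\frac{\xi_1\xi_2}{|y_1||y_2|}\cdot\frac{\rho}{1-\rho^2}=\sum_{l\ {\rm odd}}\frac{\xi_1\xi_2}{|y_1||y_2|}\rho^l .
$$
The partial sums are dominated by $|Q_{12}\xi_1\xi_2|$, and the conditional expectation of the $l$-th term is
$$
\bigg|\E\,\frac{\xi_1}{|y_1|}\Big(\frac{y_1}{|y_1|}\Big)^{\otimes l}\bigg|^2\geq0. \qedhere
$$
\end{proof}

\subsection{Balanced norms}

Let $\|\cdot\|$ be a norm on $\R^d$ that is given by an inner product. For a subspace $F$ and $w\neq0$ set
$$
\|X\|_F^*=\sup\{\inr{X,u}:u\in F,\ \|u\|\leq1\},\qquad Z(w,F)=\frac{\dim F\cdot\inr{X,w}^2}{\|w\|^2\,(\|X\|_F^*)^2}.
$$
Note that $Z$ does not change when the norm is multiplied by a scalar. The norm is \emph{$\eps$-balanced on $H$} if
$$
|\E Z(w,H)-1|\leq\eps\qquad{\rm for\ every\ nonzero\ }w\in\R^d,
$$
and \emph{balanced on $H$} if this holds with $\eps=0$. It is important that $w$ is not restricted to $H$.

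The norm is \emph{regular} if there is $\lambda>0$ such that $\lambda|w|\leq\|w\|\leq C_0\lambda|w|$ for every $w$; the constant $C_0$ is specified in the proof of Lemma \ref{lem:exist}. For a regular norm, $Z(w,F)$ is within a factor of $C_0^2$ of its Euclidean counterpart. Hence, by Lemma \ref{lem:ratio}, there is a constant $K$ for which
\begin{equation}\label{eq:Z}
\E Z(w,F)^s\leq K\qquad{\rm whenever}\ \dim F\geq r .
\end{equation}

\begin{Lemma}\label{lem:exist}
There is a constant $m_0\geq3r$ such that for every subspace $H$ of dimension $m\geq m_0$ there is a regular norm that is balanced on $H$.
\end{Lemma}

\begin{proof}
On $H$ this is Tyler's construction. Put $X'=\Pi_HX$ and minimize $\E\log\inr{AX',X'}$ over positive definite operators $A$ on $H$ with determinant $1$. By the one-dimensional small-ball estimate, this function is at least $\log\|A\|_{2\to2}-C$, so the minimum is attained. At the minimum,
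$$
m\,\E\frac{X'\otimes X'}{\inr{AX',X'}}=A^{-1}.
$$
The equation is homogeneous, and we rescale $A$ to have trace $m$. For $w\in\R^d$ define
$$
\|w\|^2=m\,\E\frac{\inr{X,w}^2}{\inr{AX',X'}},
$$
which is finite by Lemma \ref{lem:ratio}. On $H$ it equals $\inr{A^{-1}w,w}$. Therefore $(\|X\|_H^*)^2=\inr{AX',X'}$, and the norm is balanced on $H$.

Since $\E\inr{AX',X'}=m$, the Cauchy--Schwarz inequality gives $\|w\|\geq\E|\inr{X,w}|\geq|w|/(4L)$. In particular, the eigenvalues of $A$ are at most $16L^2$, and so at least $m/(32L^2)$ of them are at least $1/2$. Let $F$ be the span of the corresponding eigenvectors; $\dim F\geq r$ if $m_0\geq32L^2r$. As $\inr{AX',X'}\geq|\Pi_FX|^2/2$, Lemma \ref{lem:ratio} shows that $\|w\|\leq C|w|$. Set $C_0=4LC$.
\end{proof}

In the next two proofs we view $(H,\|\cdot\|)$ as a Euclidean space, with inner product $(\cdot,\cdot)$ and orthogonal projections $P_F$. Let $U\in H$ be the unit vector that represents the functional $\inr{X,\cdot}/\|X\|_H^*$. For a subspace $F\subset H$ and a unit vector $w\in H$,
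\begin{equation}\label{eq:U}
\|P_FU\|=\frac{\|X\|_F^*}{\|X\|_H^*}\qquad{\rm and}\qquad Z(w,F)=\frac{\dim F\cdot(U,w)^2}{\|P_FU\|^2}.
\end{equation}

We first show that an almost balanced norm can be corrected at a dimension-free cost.

\begin{Lemma}\label{lem:stable}
Let $m=\dim H\geq m_0$ and $\eps\leq1/2$. If $\|\cdot\|$ is regular and $\eps$-balanced on $H$, there is a regular norm $\|\cdot\|'$, balanced on $H$, for which
$$
e^{-C\eps}\|w\|\leq\|w\|'\leq e^{C\eps}\|w\|\qquad{\rm for\ every\ }w\in\R^d .
$$
\end{Lemma}

\begin{proof}
We claim that if $M$ is a self-adjoint operator on $H$ with $0\preceq M\preceq Id$ and ${\rm tr}\,M\geq m/2$, then for every unit vector $w\in H$,
\begin{equation}\label{eq:gap}
m\,\E(U,w)^2(MU,U)\geq c .
\end{equation}
Indeed, $M\succeq P_F/4$ for a subspace $F$ of dimension at least $m/3$. By \eqref{eq:U} and regularity, the left-hand side is at least
$$
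\frac{1}{4C_0^4}\,\E\bigg(\frac{m\inr{X,w}^2}{|w|^2|\Pi_HX|^2}\cdot\frac{|\Pi_FX|^2}{|\Pi_HX|^2}\bigg).
$$
By the small-ball estimate, Lemma \ref{lem:ratio} and Markov's inequality, with probability at least $1/2$ we have $|\inr{X,w}|\geq c|w|$, $|\Pi_FX|^2\geq cm$ and $|\Pi_HX|^2\leq Cm$ simultaneously. This proves \eqref{eq:gap}.

Let $\|\cdot\|'$ be the norm from Lemma \ref{lem:exist}, and write $(\|w\|')^2=(A^{-1}w,w)$ on $H$. Scale $\|\cdot\|'$ so that the extreme eigenvalues of $A$ are $1$ and $1+\tau$. Both norms are regular, so $\tau\leq C_0^4$. Since $\|\cdot\|'$ is balanced,
\begin{equation}\label{eq:compare}
\frac{(\|w\|')^2}{\|w\|^2}=\E\frac{Z(w,H)}{(AU,U)}\qquad{\rm for\ every\ nonzero\ }w\in\R^d .
\end{equation}
The right-hand side lies between $(1-\eps)/(1+\tau)$ and $1+\eps$, so it suffices to show that $\tau\leq C\eps$.

Suppose that $\tau>0$ and write $A=Id+\tau M$. If ${\rm tr}\,M\geq m/2$, apply \eqref{eq:compare} to a unit eigenvector $w$ of $A$ with eigenvalue $1$. By \eqref{eq:gap},
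$$
1=m\,\E\frac{(U,w)^2}{1+\tau(MU,U)}\leq m\,\E(U,w)^2\Big(1-\frac{\tau(MU,U)}{1+\tau}\Big)\leq1+\eps-\frac{c\tau}{1+\tau}.
$$
Otherwise $M'=Id-M$ has trace at least $m/2$, and a unit eigenvector with eigenvalue $1+\tau$ gives
$$
1=m\,\E\frac{(U,w)^2}{1-\frac{\tau}{1+\tau}(M'U,U)}\geq1-\eps+\frac{c\tau}{1+\tau}.
$$
In both cases $\tau\leq C\eps$.
\end{proof}

Taking $\eps=0$, the proof shows that a regular balanced norm is unique up to scaling. In particular, such norms can be selected measurably.

We can now carry out step $(d)$.

\begin{Theorem}\label{thm:section}
Let $\|\cdot\|$ be regular and balanced on a subspace $H$ of dimension $m$. Let $m'=m-n\geq m_0$ and set $H'=\{w\in H:\inr{X_i,w}=0,\ 1\leq i\leq n\}$. For every $\theta>0$, with probability at least $1-\exp(-\theta^2m'^2/(2m))$, the norm is $\eps$-balanced on $H'$ for
$$
\eps=C\bigg(\theta+\sqrt{\frac{m}{m'^{\,1+\sigma}}}\bigg)^\sigma .
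$$
\end{Theorem}

\begin{proof}
We may assume that $n\geq1$. Let $U_i$ be the unit vector associated with $X_i$. The norm is balanced, so $\E(U,e)^2=1/m$ for every unit vector $e\in H$. Define
$$
\beta=\sup\big\{\E\|P_{H'}e\|^{-2}:e\in H,\ \|e\|=1\big\}.
$$
We bound $\beta$ in terms of itself. Fix $e$ and observe that
$$
\|P_{H'}e\|^{-2}=1+\min\big\{\|u\|^2:u\in e^\perp,\ (U_i,u)=-(U_i,e)\ {\rm for}\ i\leq n\big\}.
$$
Let $F$ be the subspace of $H$ annihilated by $X_2,...,X_n$ and put $F_0=F\cap e^\perp$. Their dimensions are $m'+1$ and $m'$. By Lemma \ref{lem:interp}, applied in $e^\perp$,
$$
\E\|P_{H'}e\|^{-2}\leq1+n\,\E\frac{(U_1,e)^2}{\|P_{F_0}U_1\|^2},
$$
and in particular $\beta<\infty$ by \eqref{eq:Z}. If $e'\in F$ is a unit vector orthogonal to $F_0$, then
$$
\frac{(U_1,e)^2}{\|P_{F_0}U_1\|^2}=\frac{(U_1,e)^2}{\|P_FU_1\|^2}+\frac{(U_1,e)^2}{\|P_{F_0}U_1\|^2}\cdot\frac{(U_1,e')^2}{\|P_FU_1\|^2}.
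$$
To handle the first term, condition on $U_1$. Since $F\supset H'$, we have $\E\|P_Fy\|^{-2}\leq\beta$ for every fixed unit vector $y$, and $F$ is independent of $U_1$. The expectation of the first term is therefore at most $\beta/m$.

For the second term, condition on $F$. By \eqref{eq:Z}, its first factor has $L_s$ norm at most $C/m'$. Its second factor lies in $[0,1]$ and has mean at most $C/m'$. H\"older's inequality bounds the expectation of the product by $Cm'^{-1-\sigma}$.

Thus $\beta\leq1+(n/m)\beta+Cnm'^{-1-\sigma}$, and consequently
$$
\beta\leq\frac{m}{m'}(1+\eta),\qquad{\rm where}\quad\eta=\frac{Cm}{m'^{\,1+\sigma}}.
$$

Next, let $X$ be independent of the sample and put $x=(m/m')\|P_{H'}U\|^2$. Conditioning on $H'$ shows that $\E x=1$, and conditioning on $U$ shows that $\E x^{-1}\leq1+\eta$. Hence $\E(x-1)^2/x\leq\eta$, and by the Cauchy--Schwarz inequality $\E|x-1|\leq\sqrt\eta$.

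Set $\Delta=\E_X|x-1|$, which is a function of $X_1,...,X_n$. Removing one sample point increases $P_{H'}$ by a projection of rank at most one. Replacing one point therefore changes $\Delta$ by at most $2/m'$. By the bounded differences inequality \cite{BLM}, $\Delta\leq\sqrt\eta+\theta$ with the stated probability.

Finally, fix $H'$ and any nonzero $w\in\R^d$. By \eqref{eq:U}, $Z(w,H)=xZ(w,H')$, and so
$$
|Z(w,H')-Z(w,H)|\leq\big(Z(w,H')+Z(w,H)\big)\min\{1,|x-1|\}.
$$
H\"older's inequality and \eqref{eq:Z} imply that $|\E_XZ(w,H')-1|\leq2K^{1/s}\Delta^\sigma$.
\end{proof}

\subsection{Short interpolants}

The following theorem is the main ingredient in the inner inclusion.

\begin{Theorem}\label{thm:lift}
For every $\kappa\geq1$ there are an integer $\Lambda$ and a constant $R$, depending only on $\kappa,q,r,L$, with the following property. Let $\nu\leq h\leq2N$ and let $v$ be a fixed unit vector. With probability at least $1-4e^{-\kappa h}$ there are $w\in v+E_h$ and $J\subset\{1,...,N\}$ such that
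$$
|J|\leq\frac h6,\qquad\sum_{i\in J}\log\Big(1+\frac ih\Big)\leq\frac{\Lambda h}{5},
$$
and for every $i\notin J$,
$$
|\inr{X_i,w}|\leq R\sqrt{N/h}\ \ {\rm if}\ i\leq\Lambda h,\qquad\quad\inr{X_i,w}=0\ \ {\rm if}\ i>\Lambda h .
$$
\end{Theorem}

\begin{proof}
Throughout the proof, $\Lambda$ is sufficiently large in terms of $\kappa,q,r,L$. If $N\leq\Lambda h$, set $w=v$ and $J_1=\emptyset$ and proceed to the last step. Otherwise, reveal the sample in the order $X_N,X_{N-1},...$. For $\Lambda h\leq i\leq N$ let ${\cal F}_i$ be the $\sigma$-algebra generated by $(X_l)_{l>i}$ and put
$$
H_i=\{u\in E_h:\inr{X_l,u}=0\ {\rm for\ every}\ l>i\},\qquad m_i=\dim H_i=i-h+1\geq i/2 .
$$

\vskip0.2cm
\noindent\emph{Choosing the norms.} Let $a=\sigma/3$, $b_0=\Lambda$ and $b_{t+1}=\lceil b_t^{1+a}\rceil$. Let $t^*$ be the largest $t$ for which $hb_t<N$, and for $t\leq t^*$ set $N_t=\min\{N,hb_{t+1}\}$. For $t=t^*,...,0$, let $\|\cdot\|_t$ be an ${\cal F}_{N_t}$-measurable regular norm that is balanced on $H_{N_t}$. Its scale will be fixed shortly.

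Condition on ${\cal F}_{N_t}$, take $hb_t\leq i\leq N_t$, and apply Theorem \ref{thm:section} to $H=H_{N_t}$ and $H'=H_i$, with $\theta=b_t^{-a}$. Here $m\leq2hb_t^{1+a}$ and $m'\geq hb_t/2$, so
$$
\frac{m}{m'^{\,1+\sigma}}\leq Cb_t^{-2a}\qquad{\rm and}\qquad\frac{\theta^2m'^2}{2m}\geq\frac{hb_t^{1-\sigma}}{16}\geq\frac{h\sqrt{b_t}}{16}.
$$
Since $\sum_t2hb_t^2\exp(-h\sqrt{b_t}/16)\leq e^{-\kappa h}$, there is an event ${\cal A}$ of probability at least $1-e^{-\kappa h}$ on which
\begin{equation}\label{eq:all-balanced}
\|\cdot\|_t\ {\rm is}\ \eps_t\mbox{-balanced on}\ H_i\quad{\rm whenever}\ t\leq t^*\ {\rm and}\ hb_t\leq i\leq N_t,
\end{equation}
where $\eps_t=Cb_t^{-a\sigma}$. Because $b_t\geq\Lambda^{(1+a)^t}$, the sum $\sum_t\eps_t\log b_t$ is as small as we wish.

Note that $N_{t-1}=hb_t$. If $\|\cdot\|_t$ is $\eps_t$-balanced on $H_{N_{t-1}}$, we scale $\|\cdot\|_{t-1}$ as in Lemma \ref{lem:stable}; otherwise the scale is immaterial. Thus, on ${\cal A}$,
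\begin{equation}\label{eq:change}
e^{-C\eps_t}\|\cdot\|_t\leq\|\cdot\|_{t-1}\leq e^{C\eps_t}\|\cdot\|_t .
\end{equation}

\vskip0.2cm
\noindent\emph{Constructing $w$.} Start with $w=v$ and $J_1=\emptyset$, and do the following for $i=N,...,\Lambda h+1$. Let $t$ be such that $hb_t<i\leq N_t$. First subtract from $w$ its $\|\cdot\|_t$-orthogonal projection onto $H_i$. Let $Z_i$ be the value of $Z(w,H_i)$, computed in the norm $\|\cdot\|_t$, at the point $X_i$; set $Z_i=0$ if $w=0$.
\begin{description}
\item{$\bullet$} If $Z_i>m_i/h$, add $i$ to $J_1$ and leave $w$ as it is.
\item{$\bullet$} Otherwise, add to $w$ the $\|\cdot\|_t$-shortest $u\in H_i$ for which $\inr{X_i,w+u}=0$. Its length is $|\inr{X_i,w}|/\|X_i\|_{H_i}^*$, so $\|w\|_t^2$ is multiplied by $1+Z_i/m_i$.
\end{description}
All later changes to $w$ are annihilated by $X_i$. The final vector therefore belongs to $v+E_h$ and satisfies $\inr{X_i,w}=0$ for every $i>\Lambda h$ outside $J_1$. Also, by \eqref{eq:Z}, $\E(Z_i^s|{\cal F}_i)\leq K$.

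\vskip0.2cm
\noindent\emph{The length of $w$.} Put $\zeta_i=hZ_i/m_i$ if $i\notin J_1$, and $\zeta_i=0$ otherwise. Since $0\leq\zeta_i\leq1$, we have $e^{\zeta_i}\leq1+\zeta_i+\zeta_i^s$, and
$$
\E(e^{\zeta_i}|{\cal F}_i)\leq\exp\bigg(\frac{h}{m_i}\E(Z_i|{\cal F}_i)+K\Big(\frac{2h}{i}\Big)^s\bigg).
$$
Moreover, $\sum_{i>\Lambda h}K(2h/i)^s\leq h$. Applying Markov's inequality to the resulting supermartingale, with probability at least $1-e^{-\kappa h}$,
$$
\sum_{i\notin J_1}\frac{Z_i}{m_i}\leq\sum_i\frac{\E(Z_i|{\cal F}_i)}{m_i}+\kappa+1,
$$
where the sums range over $\Lambda h<i\leq N$. The sum of all the $1/m_i$ is at most $\log(N/h)$, and their sum over $hb_t<i\leq N_t$ is at most $2\log b_t$. On ${\cal A}$ it follows from \eqref{eq:all-balanced} that
$$
\sum_i\frac{\E(Z_i|{\cal F}_i)}{m_i}\leq\log\frac Nh+2\sum_t\eps_t\log b_t\leq\log\frac Nh+1 .
$$
By \eqref{eq:change}, the changes of norm cost a bounded factor in total, and $\|\cdot\|_0$ is equivalent to the regular norm $\|\cdot\|_{t^*}$. We conclude that
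\begin{equation}\label{eq:length}
|w|^2\leq Ce^\kappa N/h .
\end{equation}

\vskip0.2cm
\noindent\emph{The skipped points.} Let $\gamma=(s-1)/2$. We have $Pr(i\in J_1|{\cal F}_i)\leq K(2h/i)^s$, and therefore
$$
\E\prod_{i\in J_1}\Big(1+\frac ih\Big)^\gamma\leq\exp\bigg(\sum_{i>\Lambda h}K\Big(\frac{2h}{i}\Big)^s\Big(\frac{2i}{h}\Big)^\gamma\bigg)\leq e^h .
$$
Hence, with probability at least $1-e^{-\kappa h}$,
$$
\sum_{i\in J_1}\log\Big(1+\frac ih\Big)\leq\frac{(\kappa+1)h}{\gamma}\leq\frac{\Lambda h}{10},\qquad{\rm and\ so}\qquad|J_1|\leq\frac{(\kappa+1)h}{\gamma\log\Lambda}\leq\frac h{12}.
$$

\vskip0.2cm
\noindent\emph{The remaining points.} Estimate \eqref{eq:length} is also true when $N\leq\Lambda h$, because $h\leq2N$. In either case $w$ is independent of $(X_i)_{i\leq\Lambda h}$. Let $J_2$ be the set of indices $i\leq\min\{N,\Lambda h\}$ for which $|\inr{X_i,w}|>R_0|w|$. By Chebyshev's inequality and the union bound, if $R_0$ is large enough then
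$$
Pr(|J_2|>h/12)\leq2^{\Lambda h}R_0^{-h/6}\leq e^{-\kappa h}.
$$
Since $(h/12)\log(1+\Lambda)\leq\Lambda h/10$, the set $J=J_1\cup J_2$ has the required properties.
\end{proof}

\subsection{Approximation by interpolating slabs}

The outer inclusion requires an invertibility estimate that is valid for square matrices and does not rely on a bound on the operator norm. Its proof replaces a net by an average over perturbations, in the spirit of the PAC-Bayesian arguments in \cite{Oli,Mou}.

\begin{Lemma}\label{lem:test}
Let $F$ be a fixed subspace of dimension $1\leq f\leq n$ and let $0<\eps\leq1$. The probability that some unit vector $w\in F$ satisfies $|\inr{X_i,w}|\leq\eps$ for every $i\leq n$ is at most $C^n\eps^{(n-f+1)/2}$.
\end{Lemma}

\begin{proof}
Let $\omega_f$ be the volume of the $f$-dimensional unit ball, and define
$$
\Phi=\int_{\{x\in F:\,1/2\leq|x|\leq2\}}\prod_{i=1}^n\bigg(1+\frac{\inr{X_i,x}^2}{\eps^2}\bigg)^{-1}dx,\qquad\Psi=\prod_{i=1}^n\bigg(2+\frac{|\Pi_FX_i|^2}{f}\bigg).
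$$
By the small-ball estimate, each factor in the integrand has mean at most $2L\eps\int_0^1\sqrt{1/u-1}\,du=\pi L\eps$. Thus $\E\Phi\leq2^f\omega_f(\pi L\eps)^n$, while $\E\Psi=3^n$.

Suppose that $w$ is as in the statement. The cylinder
$$
\{tw+\eps z:\ 1/2\leq t\leq1,\ z\in F\cap w^\perp,\ |z|\leq1\}
$$
is contained in the domain of integration, and its volume is $\eps^{f-1}\omega_{f-1}/2\geq\eps^{f-1}\omega_f/4$. The average of $\inr{X_i,x}^2/\eps^2$ over it is at most $1+|\Pi_FX_i|^2/f$. By Jensen's inequality, applied to the exponential and then to the logarithm, the average of the integrand over the cylinder is at least $1/\Psi$. Hence $\Phi\Psi\geq\eps^{f-1}\omega_f/4$. To finish, apply Markov's inequality to $\sqrt{\Phi\Psi}$, whose mean is at most $(\E\Phi\cdot\E\Psi)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\kappa$ be large in terms of $\delta$, and take $\Lambda$ and $R$ from Theorem \ref{thm:lift}.

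\vskip0.2cm
\noindent\emph{The outer inclusion.} Fix $h\in{\cal H}$. Summing over all $J\subset\{1,...,N\}$,
$$
\sum_J\prod_{i\in J}\Big(1+\frac ih\Big)^{-2}\leq\exp\bigg(\sum_{i\geq1}\Big(1+\frac ih\Big)^{-2}\bigg)\leq e^h,
$$
so there are at most $e^{(2\Lambda+1)h}$ sets that are $h$-light. Fix one of them, $J$, and let $F\subset E_h$ be the subspace defined by the equations in \eqref{eq:Kh} with $i\notin J$. It is independent of the $n\leq2\Lambda h$ points that appear in the inequalities with $i\notin J$. There are $N-|J|$ conditions altogether and $\dim E_h=N-h+1$. Hence, almost surely,
$$
n-\dim F+1=h-|J|\geq h/2 .
$$
By Lemma \ref{lem:test} and the union bound, ${\cal K}_h\subset\eps^{-1}{\cal B}$ outside an event of probability at most $(e^{2\Lambda+1}C^{2\Lambda}\eps^{1/4})^h$. Choose the constant $\eps$ so that this is at most $e^{-\kappa h}$. Then ${\cal K}\subset\eps^{-1}{\cal B}$ outside an event of probability at most $\sum_{h\in{\cal H}}e^{-\kappa h}\leq\delta^\nu/2$.

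\vskip0.2cm
\noindent\emph{The inner inclusion.} Fix $h\in{\cal H}$ and a unit vector $v\in E_h$. Set $w_h=0$ and $J_h=\emptyset$. For $k=2h,4h,...$, $k\leq2N$, let $w_k\in v+E_k$ and $J_k$ be given by Theorem \ref{thm:lift}. They all exist outside an event of probability at most $8e^{-2\kappa h}$. The last value of $k$ exceeds $N$, and for that value $w_k=v$. Therefore
$$
v=\sum_{k\in{\cal H},\,k\geq h}z_k,\qquad{\rm where}\quad z_k=w_{2k}-w_k\in E_k .
$$
The set $J_k\cup J_{2k}$ is $k$-light. Indeed, its cardinality is at most $k/6+k/3$, and since $\log(1+i/k)\leq2\log(1+i/(2k))$, its logarithmic sum is at most $\Lambda k/5+4\Lambda k/5$. For $i$ outside this set, $|\inr{X_i,z_k}|\leq2R\sqrt{N/k}$, and $\inr{X_i,z_k}=0$ if $i>2\Lambda k$. It follows that $z_k\in2R\sqrt{N/k}\,{\cal K}_k$. Summing the geometric series,
\begin{equation}\label{eq:single}
v\in7R\sqrt{N/h}\;{\cal K}.
\end{equation}

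Let $V_h$ be the orthogonal complement of $E_{2h}$ in $E_h$, so that $\dim V_h\leq h$. The unit sphere of $V_h$ has a $1/2$-net of cardinality at most $5^h$, and the convex hull of that net contains $\frac12({\cal B}\cap V_h)$. Outside an event of probability at most $\sum_{h\in{\cal H}}8\cdot5^he^{-2\kappa h}\leq\delta^\nu/2$, inclusion \eqref{eq:single} holds on all these nets, and thus
$$
{\cal B}\cap V_h\subset14R\sqrt{N/h}\;{\cal K}\qquad{\rm for\ every}\ h\in{\cal H}.
$$
Finally, $\R^d$ is the orthogonal sum of the spaces $V_h$. One more geometric series gives ${\cal B}\subset49R\sqrt{N/\nu}\,{\cal K}$.
\end{proof}

\subsection{Limitations on approximating the covariance ellipsoid}\label{sec:lower}

We turn to Theorem \ref{thm:lower}. Its first two parts follow from a reduction to linear regression and the standard Bayesian lower bound for that problem (see, e.g., \cite{Mou}).

Let $G$ be the standard gaussian vector in $\R^{d-1}$ and let $g$ be an independent standard gaussian variable. Given $0\leq p\leq1/2$, toss an independent coin and set
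$$
(W,\omega)=(G,1)\ \ {\rm with\ probability}\ 1-p,\qquad(W,\omega)=(p^{1/r}G,\,p^{-1/q})\ \ {\rm with\ probability}\ p .
$$
For $\beta\in\R^{d-1}$ define $X^\beta=(W,\inr{\beta,W}+\omega g)$. The $L_2$ norm endowed by $X^\beta$ is
$$
\|(v,t)\|_\beta^2=c_1|v+t\beta|^2+c_2t^2,\qquad{\rm where}\ \ 1/2\leq c_1\leq1\leq c_2\leq2 .
$$
These vectors are gaussian when $p=0$. In general they satisfy Assumption \ref{ass} with $L=L(q,r)$. It suffices to check this for $\beta=0$, since $X^\beta$ is a linear image of $X^0$. The rare component contributes at most $C(q)\,p\cdot p^{-1}$ to the $q$-th moment of a unit functional, and at most $p\cdot p^{-k/r}\leq1$ to the density of a marginal of dimension $k\leq r$.

\begin{Lemma}\label{lem:bayes}
Let $S=\sum_{i=1}^N\omega_i^{-2}W_i\otimes W_i$ and let $G$ be independent of $S$. For every procedure and every $D$ there is $\beta$ such that distortion $D$ is attained for $X^\beta$ with probability at most
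$$
Pr\big(\inr{S^{-1}G,G}\leq4D^2\big)+1/20 .
$$
\end{Lemma}

\begin{proof}
If the same set attains distortion $D$ for both $\beta$ and $\beta'$, then $\|\cdot\|_{\beta'}\leq D\|\cdot\|_\beta$. Evaluating at $(-\beta,1)$ gives $|\beta-\beta'|\leq2D$. The parameters for which a given output succeeds are therefore contained in a ball of radius $2D$.

Draw $\beta$ from the centred gaussian distribution with covariance $\tau^2Id$. Given the sample and $(\omega_i)_{i\leq N}$, $\beta$ is gaussian with covariance $(S+\tau^{-2}Id)^{-1}$. By Anderson's inequality \cite{And}, among all balls of a given radius the one centred at the mean has the largest probability. Hence the average probability of success is at most $Pr(\inr{(S+\tau^{-2}Id)^{-1}G,G}\leq4D^2)$. Let $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Distortion smaller than $1$ is impossible, so by reducing $c$ we may assume that $N/\nu$ exceeds any given absolute constant. We use a classical property of Wishart matrices: if $S'$ is a sum of $n\geq f$ independent copies of $G'\otimes G'$, where $G'$ is a standard gaussian vector in $\R^f$ that is independent of $S'$, then $\inr{(S')^{-1}G',G'}$ is distributed as a ratio $\chi^2_f/\chi^2_{n-f+1}$ of independent variables.

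\vskip0.2cm
$(1)$ Take $p=0$. Then $\inr{S^{-1}G,G}$ is distributed as $\chi^2_{d-1}/\chi^2_{\nu+1}$, and $d-1=N-\nu\geq N/2$. This ratio exceeds $c'N/\nu$ with probability at least $19/20$, and Lemma \ref{lem:bayes} applies.

\vskip0.2cm
$(2)$ Take $p=A\nu/N$, where the absolute constant $A$ is chosen so that the number $n$ of points drawn from the rare component is at least $2\nu$ with probability at least $0.99$. The other $N-n$ vectors $W_i$ annihilate a subspace $F\subset\R^{d-1}$ of dimension $f=n-\nu\geq\nu$. Now
$$
\inr{S^{-1}G,G}\geq\sup_{x\in F}\big(2\inr{G,x}-\inr{Sx,x}\big),
$$
and only the rare points contribute to $\inr{Sx,x}$ on $F$. Conditionally on the coins and on $F$, the supremum is distributed as $p^{-2(1/q+1/r)}\chi^2_f/\chi^2_{\nu+1}$. It follows that $\inr{S^{-1}G,G}>c'(N/\nu)^{2(1/q+1/r)}$ with probability at least $19/20$, and Lemma \ref{lem:bayes} applies again.

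\vskip0.2cm
$(3)$ Let $\Gamma$ be the $N\times d$ matrix whose rows are the sample points, and denote the output by ${\cal K}(\Gamma)$. By equivariance, $\Gamma{\cal K}(\Gamma)$ depends only on the range of $\Gamma$. In the polar decomposition $\Gamma=OM$, the isometry $O$ is independent of $M=(\Gamma^*\Gamma)^{1/2}$. Let $M'$ be an independent copy of $M$. Then $\Gamma'=OM'$ is another standard gaussian matrix with the same range. With probability at least $1/2$ the procedure succeeds on both, in which case
$$
\Gamma{\cal B}\subset D\,\Gamma{\cal K}(\Gamma)=D\,\Gamma'{\cal K}(\Gamma')\subset D\,\Gamma'{\cal B}.
$$
Comparing support functions, $|Mx|\leq D|M'x|$ for every $x$.

Let $x$ be a unit eigenvector corresponding to the smallest eigenvalue of $M'$. By \cite{Wei}, the $\nu$-th smallest singular value of an $N\times N$ standard gaussian matrix is at most $C\nu/\sqrt N$ with probability at least $0.9$. By interlacing, the same is true for $|M'x|$. On the other hand, $x$ is independent of $M$, so $|Mx|^2$ is distributed as $\chi^2_N$, and $|Mx|\geq c'\sqrt N$ with probability at least $0.9$. The three events have a nonempty intersection, and therefore $D\geq cN/\nu$.
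\end{proof}

\end{document}
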